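\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\pk}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{Black-Box Control of Real-Spectrum\\ Linear Dynamical Systems at Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of an unknown, possibly unstable, partially observed linear dynamical system from one trajectory, with adversarial disturbances and no initial stabilizing controller. Spectral methods assume a real spectrum in order to save computation. We show that this assumption also removes an information-theoretic barrier. Fix the number of inputs and a bound on the open-loop growth rate. If some linear controller makes the closed loop well damped with gain $R$, our deterministic algorithm, Probe-and-Erase Control (PEC), keeps all inputs and outputs below $\poly(R,\log T)$. The bound does not depend on the hidden dimension, the number of unstable modes, or the stability margin. Consequently, if the plant or some stable closed loop is real-diagonalizable, the regret against all $(\kappa,\gamma)$-stable linear dynamical controllers is $\poly(\kappa/\gamma)\,\tilde O(T^{2/3})$, start-up included. For normal plants with complex eigenvalues, no polynomial bound is possible.
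\end{abstract}

\section{Introduction}

A basic aim of control theory is a regulator that can be attached to an unfamiliar system and left to learn it. When the system is unstable, the main cost of learning is the transient that builds up before a stabilizing controller is found.

We consider the linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,
\end{equation}
with hidden state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^n$, observation $y_t\in\mathbb R^p$ and adversarial disturbances $w_t,v_t$. In round $t$ the learner sees $y_t$ and plays $u_t$. A convex cost $c_t$ is then revealed and charged on $\zeta_t=(y_t,u_t)$. The learner does not know $A,B,C$ or $d$, has no stabilizing controller, and cannot reset the system. This is the \emph{black-box} model of Chen and Hazan~\cite{CH}, with partial observation.

\paragraph{Regret and Start-Up Cost.}
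Let $\cS$ be the class of linear dynamical controllers (LDCs) with condition number $\kappa$ and closed-loop stability margin $\gamma$. Let $\zeta^\pi$ be the trajectory of $\pi$ under the same disturbances. Then
\[
\mathrm{Regret}_T=\sum_{t<T}c_t(\zeta_t)-\inf_{\pi\in\cS}\sum_{t<T}c_t(\zeta_t^\pi).
\]
Black-box regret bounds contain a start-up term governed by the peak $\max_t\|\zeta_t\|$. The bound of~\cite{CH} on this term is exponential in $d$, even for one input.

\paragraph{What a Real Spectrum Is Worth.}
Spectral filtering predicts an \emph{unknown} symmetric LDS with no polynomial dependence on its dimension or memory length~\cite{HSZ}. Brahmbhatt, Buzaglo, Druchyna and Hazan~\cite{OSC,DSC} brought the method to control, assuming that the comparator's closed loop is diagonalizable over the reals. Their plant is known and stable, and the assumption serves to reduce the running time. They leave unknown dynamics open.

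We ask what a real spectrum gives when the plant is unknown and unstable. A learner then meets about $\log(1/\gamma)$ time scales, one after another. The effort spent on one scale excites the next, which is not yet known. In general these effects multiply, and the peak is superpolynomial in $\kappa/\gamma$. We show that with a real spectrum the learner can undo the effect of its own past actions, even on modes it has not yet seen. The effects then only add.

\subsection{Our Contributions}

\paragraph{A peak bound with no stability margin.}
Call an LDC \emph{damped with gain $R$} if its closed-loop transfer functions are bounded by $R$ on a fixed domain that contains the unit disk and is pinched only at $\pm1$. Suppose that such an LDC exists and that the open loop grows at rate at most $\beta\ge2$. We prove that PEC guarantees
\[
\max_{t<T}\|\zeta_t\|\le(2R\log T)^{\poly(n)\log\beta}.
\]
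The closed loop may have any number of arbitrarily slow modes.

\paragraph{Polynomial black-box regret.}
A damped LDC with $R=\poly(\kappa/\gamma)$ exists if some controller in $\cS$ has a real-diagonalizable closed loop. We show that one also exists if $A$ is real-diagonalizable and $\cS$ is merely nonempty. In both cases we obtain, against all of $\cS$,
\[
\mathrm{Regret}_T\le(\kappa/\gamma)^{\poly(n)\log\beta}+\poly(n,\kappa/\gamma,\log T)\,T^{2/3}.
\]

\paragraph{The spectral assumption is needed.}
The result covers symmetric $A$. It fails for normal $A$: with one input, $\|A\|\le2$ and $\kappa=\poly(1/\gamma)$, every algorithm has peak $\gamma^{-\Omega(\log(1/\gamma))}$ on some plant.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Prior information & Observation & Spectrum & Start-up cost\\
\midrule
DSC~\cite{DSC} & the (stable) plant & partial & real & none\\
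Simchowitz et al.~\cite{SSH} & a stabilizing controller & partial & any & polynomial\\
Chen and Hazan~\cite{CH} & parameter bounds & full & any & exponential in $d$\\
\textbf{PEC (this work)} & parameter bounds & partial & real & $\poly(\kappa/\gamma)$\\
\bottomrule
\end{tabular}
\caption{Control with adversarial disturbances and convex costs, for fixed $n$ and $\beta$.}
\end{table}

\subsection{Related Work}

\paragraph{Online Control.}
Regret under adversarial disturbances was introduced in~\cite{ABHKS}. Simchowitz, Singh and Hazan~\cite{SSH} obtained $T^{2/3}$ regret for unknown partially observed systems, given a stabilizing controller. Our last phase is a deterministic version of their method.

\paragraph{Learning to Stabilize.}
Our first few rounds use the geometrically growing impulses of~\cite{CH}. That paper also proves a $2^{\Omega(n)}$ lower bound with $B=C=I$ and $\|A\|=O(1)$. There the feedback $-A$ gives the closed-loop matrix $0$, so our exponent must grow with $n$. For fully observed systems with separated eigenvalues, the state dimension can be replaced by the number of unstable modes~\cite{HWQ,ZNQ1}. Under partial observation, \cite{ZNQ2} uses resets and a small-gain assumption, and~\cite{SJ} selects from a given finite list of controllers. Ran-Milo, Assos and Hazan~\cite{RAH} predict systems with a few unstable modes and many stable real ones, and leave stabilization to future work.

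\paragraph{Techniques.}
We lower a discount rate in stages, as~\cite{PUS} does with a simulator. Filtering out the past before estimation appears in~\cite{SBR,MH}. Convolving a command with a filter so that it leaves no residual motion is the idea of input shaping~\cite{SS}. We also use the description of a feedback loop as a projection~\cite{DGS}, contour estimates from singularity analysis~\cite{FO}, and the H\"older stability of analytic extrapolation~\cite{DT}. The new step is to erase the learner's whole past trajectory at every scale, in closed loop, with a model that is accurate only up to that scale.

\subsection{Paper Structure}
\begin{itemize}[label=--,nosep]
\item Section~\ref{sec:method} describes the algorithm.
\item Section~\ref{sec:prelim} gives the definitions and assumptions.
\item Section~\ref{sec:main} states the results and derives the main theorem from four lemmas.
\item Appendix~\ref{app:approx} proves the lemmas.
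\item Appendix~\ref{app:learn} proves the regret bound, and Appendix~\ref{app:lower} the lower bound.
\end{itemize}

\section{Our Method}\label{sec:method}

Identify a sequence of vectors or matrices with the power series $X=\sum_{i\ge0}X_iz^i$. Write $[X]_t=\sum_{i<t}X_iz^i$ for its truncation, $X^{(t)}=\sum_iX_{t+i}z^i$ for its shift, and
\[
|X|_t=\sum_{i<t}\|X_i\|,\qquad \pk{X}_t=\max_{i<t}\|X_i\|,\qquad \|X\|_{\mathcal D}=\sup_{z\in\mathcal D}\|X(z)\|.
\]
The last norm refers to the analytic continuation of $X$ to the domain $\mathcal D$. Put $q=1-z^2$, and call $\bar X=X/q$ the \emph{step response} of $X$. We use two fixed domains:
\[
\Omega=\Big\{z:\Big|\arg\frac{1-z}{1+z}\Big|<\frac{5\pi}6\Big\},\qquad
\Omega'=\Big\{z:\Big|\arg\frac{1-z}{1+z}\Big|<\frac{2\pi}3\Big\}.
\]

Let $P=zC(I-zA)^{-1}B$ and $\cG=\binom PI$. The noiseless trajectories from rest are the sequences $\cG u$, which we call \emph{responses}. Every LDC defines a projection $E$ onto the responses. The algorithm learns an approximate projection $\hat E$ that is bounded on $\Omega$.

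The coefficients of a function bounded on $\Omega'$ vary slowly at large lags. They are therefore almost annihilated by the universal filter
\begin{equation}\label{eq:H}
H_{D,m}(z)=(1-z^h)^m\sum_{j<m}\binom{m+j-1}{j}z^{hj},\qquad h=2\Big\lceil\frac D{2m}\Big\rceil,\quad 1\le m\le D.
\end{equation}
The sum truncates the series of $(1-z^h)^{-m}$, so $H_{D,m}\equiv1\pmod{z^D}$. Thus the filter keeps the first $D$ terms of a sequence and removes its smooth tail. We use it twice. Applied to measurements, it separates a new probe from a much larger background. Applied to the past trajectory, it gives a continuation that comes to rest.

\subsection{Algorithm Overview}

A \emph{regulator} is a real $n\times(p+n)$ series $K$ with $K_0\cG_0$ invertible. Its closed-loop response is $Z=\cG(K\cG)^{-1}$. The algorithm keeps a reference trajectory $\xi$. To \emph{run $K$ from time $t$ with input $r$} is to choose each control, after seeing the current observation, so that
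\[
K(\zeta-\xi)^{(t)}=r.
\]
Each epoch multiplies the elapsed time by $N=O(n)$. It probes the loop with steps, designs a regulator for a longer horizon, and erases the past. The probe amplitude $U$ is the same in all epochs.

The subroutine $\textsc{Design}(Y,K,\ell)$ receives an estimate $Y$ of the first $\ell$ terms of $\bar Z$. It finds a real series $\hat E$ satisfying the convex constraints
\begin{equation}\label{eq:fit}
\|\hat E\|_{e^\sigma\Omega}\le R,\qquad
\pk{(I-\hat E)Y}_\ell\le e^{2a-2b},\qquad
\pk{\hat E/q-YK\hat E}_\ell\le e^{2a-2b}.
\end{equation}
It returns $\hat E$, the radius $\rho=e^{-a/(N^2\ell)}$, and the regulator that Lemma~\ref{lem:synth} builds from them.

\begin{algorithm}[h]
\caption{Probe-and-Erase Control (stopped at time $T$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,R,\sigma,\beta$, and the parameters $N,a,m,b,V,U$ of Theorem~\ref{thm:main}.
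\STATE Set $\ell=3b$. For $j=1,\dots,n$, play $V^je_j$ and then $\ell-1$ zeros. Let column $j$ of $\hat Z$ be these $\ell$ values of $\zeta$, divided by $V^j$.
\STATE Set $(\hat E,\rho,K)\leftarrow\textsc{Design}(\hat Z/q,(0\ \ I),\ell)$, $\ t\leftarrow n\ell$ and $\xi\leftarrow0$.
\LOOP
\STATE Set $\ell=t$, $\ \tau_j=jC_1\ell$ and $t'=t+\tau_{n+1}$.
\STATE \textbf{Probe:} run $K$ on $[t,t')$ with input $r=U\sum_{j=1}^nz^{\tau_j}e_j/q$.
\STATE Set $Y_ie_j=U^{-1}\big(H_{\ell,3b}(z/\rho)\,\zeta^{(t)}\big)_{\tau_j+i}$ for $i<\ell$ and $j\le n$.
\STATE Set $(\hat E,\rho,K)\leftarrow\textsc{Design}(Y,K,\ell)$.
\STATE \textbf{Erase:} set $\Phi=[H_{t',m}\hat E]_{C_1t'}$ and $\xi\leftarrow\xi+\Phi\,[\zeta-\xi]_{t'}$.
\STATE Run $K$ on $[t',Nt)$ with input $0$, and set $t\leftarrow Nt$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Vector norms are Euclidean, matrix norms are spectral, and $e_j$ is a standard basis vector. The symbols $O(\cdot)$, $\lesssim$ and $\poly(\cdot)$ hide only absolute constants, and $c$ is a small positive absolute constant. We write $|X|=|X|_\infty$. The norm $|\cdot|_t$ is submultiplicative, and $\pk{XY}_t$ is at most both $|X|_t\pk Y_t$ and $\pk X_t|Y|_t$.

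\subsection{Setting}

An LDC $\pi$ plays $u_t=C_\pi s_t+D_\pi y_t$, where $s_{t+1}=A_\pi s_t+B_\pi y_t$ and $s_0=0$. Let $Q_\pi$ be its transfer function, and let $W^\pi$ be the closed-loop transfer function from $w$ to $\zeta^\pi$. Define
\[
E^\pi=\cG(I-Q_\pi P)^{-1}\begin{pmatrix}-Q_\pi&I\end{pmatrix},\qquad
\cA_\pi=\begin{pmatrix}A+BD_\pi C&BC_\pi\\B_\pi C&A_\pi\end{pmatrix}.
\]
Then $E^\pi\cG=\cG$, so $E^\pi$ is idempotent of rank $n$. Also $E^\pi\zeta^\pi=0$, and $\zeta-\zeta^\pi$ is a response whatever the learner plays. Hence, for every LDC and every regulator,
\begin{equation}\label{eq:id}
(I-E^\pi)\zeta=\zeta^\pi,\qquad E^\pi Z=Z,\qquad ZKE^\pi=E^\pi.
\end{equation}
The series $E^\pi$ is the closed-loop map from signals injected at the controller's input and output. So $E^\pi$ and $W^\pi$ both have the form $X_0+zX'(I-z\cA_\pi)^{-1}X''$. The norms of the three constant matrices are polynomial in those of $B,C,B_\pi,C_\pi,D_\pi$.

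\begin{definition}\label{def:damped}
For $R\ge1$ and $\sigma\ge0$, an LDC is \emph{$(R,\sigma)$-damped} if $\|E^\pi\|_{e^\sigma\Omega}\le R$ and $\|W^\pi\|_{e^\sigma\Omega}\le R$.
\end{definition}

The case $\sigma=0$ asks for no stability margin. For example, $(1-|\lambda|)/(1-\lambda z)$ is bounded on $\Omega$ uniformly over $\lambda\in(-1,1)$. The definition also allows Jordan blocks and sufficiently damped complex poles.

\begin{assumption}\label{as:basic}
The disturbances satisfy $\|w_t\|,\|v_t\|\le1$. For some $\beta\ge2$ and all $i$, we have $\|CA^i\|,\|CA^iB\|\le R\beta^i$.
\end{assumption}

The regret bound is stated in the customary state-space parameters $\kappa\ge1$ and $\gamma\in(0,1/2]$.

\begin{definition}
An LDC is \emph{$(\kappa,\gamma)$-stable} if $\|B_\pi\|,\|C_\pi\|,\|D_\pi\|\le\kappa$ and $\|\cA_\pi^i\|\le\kappa^2(1-\gamma)^i$ for all $i$. The class of these LDCs, of all orders, is $\cS$. A matrix is \emph{$\kappa$-real-diagonalizable} if it equals $XLX^{-1}$ with $L$ real diagonal and $\|X\|,\|X^{-1}\|\le\kappa$.
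\end{definition}

\begin{assumption}\label{as:regret}
The class $\cS$ is nonempty, $\|w_t\|,\|v_t\|\le1$, $\|B\|,\|C\|\le\kappa$, and $\|A^i\|\le\kappa^2\beta^i$ with $\beta\ge2$. The costs are convex, with $\|\nabla c_t(\zeta)\|\le G\max(1,\|\zeta\|)$.
\end{assumption}

\section{Main Result and Analysis Overview}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $T\ge3$. Suppose that Assumption~\ref{as:basic} holds and that some LDC is $(R,\sigma)$-damped, where $\sigma=0$ is allowed. Then for every disturbance sequence, Algorithm~\ref{alg} satisfies
\[
\max_{t<T}\|\zeta_t\|\le e^{4m}U\le(2R\log T)^{\poly(n)\log\beta}.
\]
The parameters are as follows, with $\Lambda=2nR\log T$:
\begin{enumerate}[nosep]
\item $N=(C_1+1)\big(1+(n+1)C_1\big)$,
\item $a=\lceil C_3\log\Lambda\rceil$, $\ m=10a$ and $b=10N^{2C_2}m$,
\item $V=e^{3b}\beta^{3nb}$ and $U=V^{n+3}$.
\end{enumerate}
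The constants $C_1,C_2,C_3$ are absolute positive integers.
\end{theorem}

The proof rests on four lemmas, proved in Appendix~\ref{app:approx}. The first describes the filter~\eqref{eq:H}.

\begin{lemma}[Filtering]\label{lem:filter}
There is a constant $C_1$ such that every $X$ with $\|X\|_{\Omega'}\le1$ satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|X_i\|\lesssim1/(i+1)$ for all $i$.
\item For $H=H_{D,m}$ with any $1\le m\le D$, we have $|H|\le8^m$ and
\[
\sum_{i\ge C_1D}\|(HX)_i\|\le e^{-m},\qquad \sup_{i\ge C_1D}\|(H\bar X)_i\|\le e^{-m}.
\]
\end{enumerate}
\end{lemma}

The second says that an error which is very small on one horizon is small on a longer one.

\begin{lemma}[Extrapolation]\label{lem:extra}
There is a constant $C_2$ with the following property. Let $\lambda\ge2$ be an integer, $\alpha\ge C_2$ and $\lambda^{C_2}\alpha\le b\le\ell$. If $\|X\|_\Omega\le1$ and $\pk{\bar X}_\ell\le e^{-b}$, then $\|X\|_{\rho\Omega'}\le e^{-3\alpha}$ for $\rho=e^{-\alpha/(\lambda\ell)}$.
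\end{lemma}

The third turns an approximate projection into a regulator. The quality of the new regulator does not depend on the one that collected the data.

\begin{lemma}[Synthesis]\label{lem:synth}
Let $\rho>0$ and $E=E^\pi$. Suppose that on $\rho\Omega'$ the real series $E,\hat E$ are bounded by $R$, and $(I-\hat E)E$ and $(I-E)\hat E$ are bounded by $1/(148R^4)$. From $\hat E$ and $\rho$ alone one can construct a regulator $K$ with $\|K\|_{\rho\Omega'}\le2R$ and $\|Z\|_{\rho\Omega'}\le3$.
\end{lemma}

The fourth describes a regulator that is started in the middle of a trajectory.

\begin{lemma}[Restart]\label{lem:restart}
Let $\pi$ be any LDC, $\eta=\zeta-\xi$ and $g=(I-E^\pi)\eta=\zeta^\pi-(I-E^\pi)\xi$. While $K$ is run from time $t$ with input $r$,
\[
\eta^{(t)}=Zr+(I-ZK)\big(f+g^{(t)}\big),\qquad\text{where } f_i=\sum_{k=1}^tE^\pi_{i+k}\,\eta_{t-k}.
\]
If $\pi$ is $(R,0)$-damped and $t\le T$, then $\|qf\|_{\Omega'}\lesssim R\log T\cdot\pk\eta_t$.
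\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a damped $\pi$ and let $E=E^\pi$. Since $\Omega$ is star-shaped about $0$, bounds on $e^\sigma\Omega$ also hold on $\Omega$ and on $\rho\Omega'$ for $\rho\le1$. Choose $C_3\ge2C_2$ so large that each factor of the form $O(1)\Lambda^{O(1)}$ below is at most $e^a$. None of these factors depends on $C_3$. They include $|E|_T$ and $\pk{\zeta^\pi}_T$, by Lemma~\ref{lem:filter}(a) and the identity $\zeta^\pi=W^\pi w+(I-E)\binom v0$. They also include the number of epochs. Applying Lemma~\ref{lem:filter}(a) to $X(\rho z)$ gives
\begin{equation}\label{eq:l1}
|X|_L\lesssim e^\alpha\log L\cdot\|X\|_{\rho\Omega'}\qquad\text{for }\rho=e^{-\alpha/L}.
\end{equation}

\emph{Step 1: the design.}
Suppose that $\textsc{Design}(Y,K,\ell)$ is called with $b\le\ell\le T$ and
\begin{equation}\label{eq:acc}
\pk{Y-\bar Z}_\ell\le e^{-2b}.
\end{equation}
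Suppose also that $K$ is bounded by $2R$ on $e^{-a/\ell}\Omega'$. By~\eqref{eq:l1}, $|KE|_\ell\le e^{2a}$. By~\eqref{eq:id}, $(I-E)\bar Z=0$ and $E/q=\bar ZKE$. Hence $E$ satisfies~\eqref{eq:fit}.

For any solution $\hat E$, put $\Delta_1=(I-\hat E)E$ and $\Delta_2=(I-E)\hat E$. Then
\[
\bar\Delta_1=(I-\hat E)\bar Z\cdot KE,\qquad \bar\Delta_2=(I-E)\big(\hat E/q-\bar ZK\hat E\big).
\]
So~\eqref{eq:fit} and~\eqref{eq:acc} give $\pk{\bar\Delta_j}_\ell\le2e^{4a-2b}\le e^{-b}$. Also $\|\Delta_j\|_\Omega\le2R^2$. Apply Lemma~\ref{lem:extra} to $\Delta_j/(2R^2)$ with $\lambda=N^2$. The choice $\alpha=a$ verifies the hypothesis of Lemma~\ref{lem:synth}, so the new regulator satisfies
\begin{equation}\label{eq:good}
\|K\|_{\rho\Omega'}\le2R,\qquad\|Z\|_{\rho\Omega'}\le3,\qquad\rho=e^{-a/L},
\end{equation}
with $L=N^2\ell$. The choice $\alpha=2m$, together with~\eqref{eq:l1}, gives
\begin{equation}\label{eq:delta}
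|\Delta_1|_{N^2\ell},\ |\Delta_2|_{N^2\ell}\le e^{a-4m}.
\end{equation}

\emph{Step 2: the invariant.}
We show that after $k$ epochs, at time $t$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\xi$ vanishes from time $t$ on, $\pk\xi_T\le ke^{3m}U$ and $\pk{(I-E)\xi}_T\le ke^{-5a}U$;
\item $\pk{\zeta-\xi}_t\le U$;
\item the current regulator satisfies~\eqref{eq:good} with some $L\in[Nt,N^2t]$.
\end{enumerate}
In the opening rounds $K=(0\ \ I)$, $Z=\cG$ and $\ell=3b$. During the $j$th impulse, the noise and the earlier impulses contribute at most $3n\ell R\beta^{n\ell}V^{j-1}$ to each $\zeta_s$. Thus
\[
\pk{\hat Z/q-\bar Z}_\ell\le3n^2\ell^2Re^{-3b}\le e^{-2b},\qquad\pk\zeta_{n\ell}\le V^{n+1}\le U.
\]
Step 1 applies, and $N\ge n$ gives the invariant for $k=0$. Now assume it for $k$. Since $U\ge e^{12b}$, the sequence $g$ of Lemma~\ref{lem:restart} satisfies $\pk g_T\le(k+1)e^{-5a}U$.

\emph{Step 3: the probe.}
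The probe lasts fewer than $L$ rounds, and its input has norm at most $nU$. The coefficients of $f$ that are used have norm at most $|E|_TU$. Lemma~\ref{lem:restart} and~\eqref{eq:l1} therefore give
\begin{equation}\label{eq:after}
\pk\eta_{t'}\le e^{2a}U.
\end{equation}
Since $\xi^{(t)}=0$, we may also apply Lemma~\ref{lem:restart} with the reference $0$. This gives
\[
\zeta^{(t)}=U\sum_jz^{\tau_j}\bar Ze_j+X/q+(I-ZK)(\zeta^\pi)^{(t)},\qquad\|X\|_{\rho\Omega'}\lesssim\Lambda^{O(1)}e^{3m}U.
\]
Let $\tilde H=H_{\ell,3b}(z/\rho)$. On $\Omega'$ we have $|q(z)|\lesssim|q(\rho z)|$, by (G3) in Appendix~\ref{app:approx}. Apply Lemma~\ref{lem:filter}(b) to $q(z)X(\rho z)/q(\rho z)$. It shows that the coefficients of $\tilde HX/q$ with index in $[C_1\ell,L]$ are $O(e^{a-3b}\|X\|_{\rho\Omega'})$. The same holds with $Z$ in place of $X$.

Consider the coefficient of $\tilde H\zeta^{(t)}$ at $\tau_j+i$, where $i<\ell$. Probe $j$ contributes exactly $U\bar Z_ie_j$, because $\tilde H\equiv1\pmod{z^\ell}$. Later probes have not begun. Earlier probes and $X/q$ began at least $C_1\ell$ rounds before, so the bound above applies to them. The noise term contributes at most $e^{2a}8^{3b}$. Hence
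\[
\pk{Y-\bar Z}_\ell\le e^{2a}\big(e^{3m-3b}+8^{3b}/U\big)\le e^{-2b}.
\]
Step 1 now gives~\eqref{eq:delta}, and a regulator with $L=N^2t$. This is (iii) at time $Nt$.

\emph{Step 4: the erasure.}
Let $H=H_{t',m}$, and let $\eta$ and $g$ denote the values before the update. The increment $\Phi[\eta]_{t'}$ vanishes from time $(C_1+1)t'=Nt$ on. By~\eqref{eq:after}, its terms have norm at most $8^me^{3a}U\le e^{3m}U$. Next,
\[
(I-E)\Phi=H\Delta_2-(I-E)\big(H\hat E-\Phi\big).
\]
Bound the first $C_1t'$ coefficients of $H\Delta_2$ by~\eqref{eq:delta}. Bound its remaining coefficients, and $H\hat E-\Phi$, by Lemma~\ref{lem:filter}(b). This gives
\[
|(I-E)\Phi|_T\le8^me^{a-4m}+2R^2e^{-m}+|I-E|_T\,Re^{-m}\le e^{a-m}.
\]
This estimate holds on the whole horizon $T$, although $\hat E$ was fitted only on lags below $t$. So $\pk{(I-E)\xi}_T$ grows by at most $e^{3a-m}U\le e^{-5a}U$, which proves (i).

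Since $\Phi\equiv\hat E\pmod{z^{t'}}$, the new value of $\zeta-\xi$ before time $t'$ is
\[
(I-\hat E)\eta=\Delta_1\eta+(I-\hat E)g.
\]
Its terms have norm at most $e^{3a-4m}U+|I-\hat E|_T(k+1)e^{-5a}U\le e^{-4a}U$. The new $g$ is also bounded by $e^{-4a}U$. Lemma~\ref{lem:restart} with $r=0$ then gives $\|\zeta_s-\xi_s\|\le e^{-2a}U$ on $[t',Nt)$. This proves (ii).

At all times, $\|\zeta_s\|\le\big(e^{2a}+(k+1)e^{3m}\big)U\le e^{4m}U$. Finally, $\log U=O(n^2b\log\beta)$ and $b\le\poly(n)\log(2R\log T)$.
\end{proof}

The next lemma connects Definition~\ref{def:damped} to real spectra. In its second case the given closed loop may have arbitrary complex poles.

\begin{lemma}\label{lem:real}
Let Assumption~\ref{as:regret} hold. Suppose that either (a) $\cA_\pi$ for some $\pi\in\cS$, or (b) $A$, is $\kappa$-real-diagonalizable. Then some LDC is $(R,\gamma/4)$-damped with $R=(\kappa/\gamma)^{O(1)}$.
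\end{lemma}

Following PEC with online gradient descent gives the regret bound, proved in Appendix~\ref{app:learn}.

\begin{corollary}\label{cor:regret}
In either case of Lemma~\ref{lem:real}, a deterministic algorithm that is given only $\kappa,\gamma,\beta,G,T$ achieves
\[
\mathrm{Regret}_T\le G\,(\kappa/\gamma)^{\poly(n)\log\beta}+G\,\poly(n,\kappa/\gamma,\log T)\,T^{2/3}.
\]
\end{corollary}

Appendix~\ref{app:lower} shows that the word ``real'' cannot be dropped.

\begin{proposition}\label{prop:lower}
Let $L\ge1$ be an integer and $\gamma=4^{-L-1}$. There are $\kappa,T_0\le\gamma^{-O(1)}$ such that the following holds. For every randomized algorithm, some instance satisfying Assumption~\ref{as:regret}, with $n=1$, $A$ normal and $\|A\|\le2$, has $\max_{t\le T_0}\mathbb E\|\zeta_t\|\ge e^{L^2}$. Its expected regret is at least $e^{L^2}-\gamma^{-O(1)}$ for all $T>T_0$, with $G=1$.
\end{proposition}

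\section{Conclusions}

Fix the number of inputs and the open-loop growth rate. If an unknown plant can be well damped by some linear controller, it can be regulated from scratch with a peak polynomial in that controller's gain and in $\log T$. In particular, the real-spectrum assumption of spectral control makes black-box regret polynomial. Without the assumption this is false, even for normal plants.

\subsection{Limitations}

The results concern control cost, not computation. PEC solves $O(\log T)$ convex feasibility problems over analytic functions and as many inner--outer factorizations. We assume that these are solved exactly and do not analyze their discretization. In particular, we do not match the running time of~\cite{DSC}. The exponents are large and unoptimized, and there is a gap between our $\poly(n)$ exponent and the linear lower bound of~\cite{CH}. The parameter bounds are assumed known, and we do not claim that the $T^{2/3}$ term is optimal.

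\appendix

\section{Approximation Results}\label{app:approx}

Each of $\Omega$ and $\Omega'$ is a union of two disks that contain $0$ and whose boundary circles pass through $\pm1$. The boundary arcs meet the real axis, the unit circle and one another only at $\pm1$, and at nonzero angles. Let $\theta(z)=\min(|z-1|,|z+1|)$, which is comparable to $|q(z)|$ on $\overline\Omega$. We use three consequences.
\begin{enumerate}[label=(G\arabic*),nosep]
\item On either boundary, $|w|\ge e^{c\theta(w)}$, and $\oint\phi(\theta(w))\,|dw|\lesssim\int_0^\infty\phi$ for every $\phi\ge0$.
\item If $w\in\partial\Omega$ and $z\in\Omega'$, then $|w-z|\ge c\,\theta(z)$.
\item If $\lambda\in(-1,1)$ and $z\in\Omega$, then $|1-\lambda z|\ge c(1-|\lambda|)$. In particular, $|1\pm z|\lesssim|1\pm\rho z|$ for $0<\rho<1$.
\end{enumerate}
Cauchy's formula holds on these boundaries for bounded analytic functions.

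\subsection{Filtering and extrapolation}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Cauchy's formula on $\partial\Omega'$ and (G1) give $\|X_i\|\lesssim\int_0^\infty e^{-c\theta(i+1)}d\theta$, which is (a).

For (b), note that $mh\le3D$. The binomial coefficients in~\eqref{eq:H} sum to $\binom{2m-1}{m}\le4^m$, so $|H|\le8^m$. Since $h$ is even, $H/q$ is a polynomial, and $|1-w^h|\le\frac h2|q(w)||w|^h$ for $|w|\ge1$. Therefore $|H(w)|\le(2h|q(w)|)^m|w|^{6D}$. For $i\ge12D$ and $s\in\{0,1\}$, Cauchy's formula gives
\[
\|(HX/q^s)_i\|\le O(h)^m\int_0^\infty\theta^{m-s}e^{-c\theta i/2}\,d\theta\le\big(O(D)/i\big)^m\,i^{s-1}.
\]
Both claims follow when $C_1$ is large enough.
\end{proof}

The map $z\mapsto\log\frac{1-z}{1+z}$ sends $\Omega$ and $\Omega'$ to horizontal strips, and $(-1,1)$ to their common axis. The widths are in ratio $5:4$. So the three-lines theorem gives, for $\rho>0$ and $\eps\le1$,
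\begin{equation}\label{eq:three}
\|X\|_{\rho\Omega}\le1\ \text{ and }\sup_{-\rho<x<\rho}\|X(x)\|\le\eps\quad\Longrightarrow\quad\|X\|_{\rho\Omega'}\le\eps^{1/5}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Take $H=H_{D,k}$ with $D=\lfloor\ell/C_1\rfloor$ and $k=\lfloor b/(4C_1)\rfloor$. For $\ell\le i<\ell+D$,
\[
\|\bar X_i\|=\Big\|(H\bar X)_i-\sum_{j\ge D}H_j\bar X_{i-j}\Big\|\le e^{-k}+8^ke^{-b}\le2e^{-k}.
\]
So the hypothesis for $(b,\ell)$ implies it for $(cb,(1+c)\ell)$, as long as $b$ exceeds an absolute constant. Repeat this $O(\log\lambda)$ times. If $C_2$ is large, we obtain $\pk{\bar X}_L\le e^{-20\alpha}$ for $L=20\lambda\ell$. Now
\[
X=q[\bar X]_L+\bar X_{L-2}z^L+\bar X_{L-1}z^{L+1}+\sum_{i\ge L}X_iz^i.
\]
Evaluate this at a real $x$ with $|x|<\rho$. The first three terms are $O(e^{-20\alpha})$, because $q(x)\le2(1-|x|)$. By Lemma~\ref{lem:filter}(a), the last is $O\big(\rho^L/(L(1-\rho))\big)=O(e^{-20\alpha})$. By~\eqref{eq:three}, $\|X\|_{\rho\Omega'}=O(e^{-4\alpha})\le e^{-3\alpha}$.
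\end{proof}

\subsection{Regulators}

\begin{proof}[Proof of Lemma~\ref{lem:synth}]
All norms are taken on $\rho\Omega'$. Let $\eps=1/(148R^4)$. The series
\[
\Psi=\hat E^2-\hat E=-(I-\hat E)E\hat E-(I-\hat E)(I-E)\hat E
\]
has norm at most $3R\eps$. Using the binomial series, define
\[
F=\tfrac12I+(\hat E-\tfrac12I)(I+4\Psi)^{-1/2}.
\]
The factors commute and $(2\hat E-I)^2=I+4\Psi$, so $F^2=F$. Also $\|F-\hat E\|\le18R^2\eps$. Hence $\|F\|\le2R$, and
\[
\|(I-E)F\|,\ \|(I-F)E\|\le37R^3\eps=1/(4R).
\]
At each point, $E$ is thus injective on the range of $F$, and conversely. So $F$ has rank $n$ everywhere.

Map $\rho\Omega'$ conformally onto the unit disk, with variable $w$, respecting complex conjugation. The space $\mathcal M=\{\phi\in H^2:F\phi=\phi\}$ is closed and invariant under multiplication by $w$. Evaluation at $0$ identifies $\mathcal M/w\mathcal M$ with the range of $F(0)$. So $\mathcal M\ominus w\mathcal M$ has dimension $n$. Let the columns of $\Theta$ be an orthonormal basis of it with real coefficients. The Beurling--Lax theorem~\cite{Lax} states that $\Theta^*\Theta=I$ almost everywhere on the circle and that $\mathcal M=\Theta H^2$.

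The columns of $F$ lie in $\mathcal M$. Hence $F=\Theta K$ for a real analytic $K$ with $\|K\|=\|F\|\le2R$. The identity $F\Theta=\Theta$ gives $K\Theta=I$.

Return to the variable $z$. We have $\|E\Theta-\Theta\|=\|(I-E)F\Theta\|\le1/(4R)$, so $\|KE\Theta-I\|\le1/2$. Write $E\Theta=\cG X$ with $X$ square. Then $K_0\cG_0X_0$ is invertible, so $K$ is a regulator. Its response is $Z=E\Theta(KE\Theta)^{-1}$, which has norm at most $5/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
The two expressions for $g$ agree by~\eqref{eq:id}. Splitting the convolution $(I-E^\pi)\eta$ at time $t$ gives
\begin{equation}\label{eq:split}
(I-E^\pi)\eta^{(t)}=f+g^{(t)}.
\end{equation}
Multiply by $I-ZK$, which annihilates $E^\pi$, and use $K\eta^{(t)}=r$. This is the first claim. For the second,
\[
\sum_iE^\pi_{i+k}z^i=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{E^\pi(w)}{w^k(w-z)}\,dw.
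\]
By (G1) and (G2), this is $O\big(R/(k\,\theta(z))\big)$ on $\Omega'$. Sum over $k\le t$.
\end{proof}

\subsection{Real spectra give damped controllers}

We use the classical minimum-energy feedback. Suppose that all eigenvalues of $A_u$ have modulus greater than $r$, and that
\[
W=\sum_{i\ge1}r^{2i}A_u^{-i}B_uB_u^\top(A_u^{-i})^\top
\]
is invertible. Since $A_uWA_u^\top=r^2(B_uB_u^\top+W)$,
\begin{equation}\label{eq:mirror}
F_u=-r^2B_u^\top A_u^{-\top}W^{-1}\quad\text{satisfies}\quad A_u+B_uF_u=W\,(r^2A_u^{-\top})\,W^{-1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Here ``polynomial'' means at most $(\kappa/\gamma)^{O(1)}$. Call a matrix $X$ \emph{tame} if $\|X\|$ is polynomial and $(I-zX)^{-1}$ is polynomially bounded on $e^{\gamma/4}\Omega$. It suffices to find an LDC with polynomial parameters and a tame closed-loop matrix. By (G3), a matrix is tame if it has real eigenvalues of modulus at most $1-\gamma/2$ and a polynomially conditioned eigenbasis. This proves case (a). A block-triangular matrix of polynomial norm with two tame diagonal blocks is also tame.

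In case (b), note that $\|A\|\le2\kappa^3$. Change basis so that $A=\mathrm{diag}(A_u,A_s)$ is real diagonal, where $A_u$ holds the eigenvalues of modulus greater than $1-\gamma/2$. Take $r=1-3\gamma/4$. Then $\|W\|$ is polynomial.

To bound $W^{-1}$, start the closed loop of some $\pi\in\cS$ from the plant state $(x,0)$, without noise. Its states and inputs are at most $\kappa^{O(1)}(1-\gamma)^t\|x\|$, up to a constant. So the first block of the state, multiplied by $A_u^{-t}$, tends to zero. This means $x=-\sum_{t\ge0}A_u^{-t-1}B_uu_t$. By Cauchy--Schwarz,
\[
\|x\|^4\le(x^\top Wx)\sum_tr^{-2t-2}\|u_t\|^2\le(\kappa/\gamma)^{O(1)}\|x\|^2\,x^\top Wx.
\]
Thus $\|W^{-1}\|$ is polynomial. By~\eqref{eq:mirror}, $A_u+B_uF_u$ is tame. So is $A+BF$ for $F=(F_u\ \ 0)$.

The transposed LDC stabilizes $(A^\top,C^\top,B^\top)$ with closed-loop matrix $\cA_\pi^\top$. The same argument therefore gives a polynomial $F'$ with $A+F'C$ tame. Take the LDC
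\[
s_{t+1}=(A+BF+F'C)s_t-F'y_t,\qquad u_t=Fs_t.
\]
In the coordinates $(x,x-s)$, its closed loop is block triangular with diagonal blocks $A+BF$ and $A+F'C$.
\end{proof}

\section{Learning Results}\label{app:learn}

We prove Corollary~\ref{cor:regret}. Since $\|A\|\le2\kappa^3$, we may assume $\beta\le2\kappa^3$.

\subsection{Obtaining a stable loop}

Take $\sigma=\gamma/4$ and $R\ge\kappa^4$ from Lemma~\ref{lem:real}, so that Assumption~\ref{as:basic} holds. Run PEC with a horizon $T_0=\poly(n,\kappa/\gamma)$. Stop after the first call to \textsc{Design} with $\ell\ge m/\sigma$. This happens by time $\poly(n)\log\Lambda/\gamma$, which is less than $T_0$ for a suitable polynomial. The peak so far is at most $S=(\kappa/\gamma)^{\poly(n)\log\beta}$.

By Lemma~\ref{lem:filter}(a), the $i$th coefficient of $\Delta_j$ is $O\big(R^2e^{-\sigma i}/(i+1)\big)$. Use this for $i\ge m/\sigma$ and~\eqref{eq:delta} for smaller $i$. It follows that $\|\Delta_j(x)\|\lesssim R^2e^{-m/2}$ for $|x|\le e^{\sigma/2}$. By~\eqref{eq:three}, $\|\Delta_j\|_{e^{\sigma/2}\Omega'}\lesssim R^2e^{-a}$. So Lemma~\ref{lem:synth} applies with $\rho=e^{\sigma/2}>1$.

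Run the resulting $K$ from now on with reference $0$, and restart the clock. For $\pi\in\cS$, let $\phi^\pi$ be the right side of~\eqref{eq:split}, and put $M^\pi=K(I-E^\pi)$. Lemma~\ref{lem:restart} gives $\zeta=\nu+Zr$, where $\nu=(I-ZK)\phi^\pi$ does not depend on $\pi$. Moreover $\phi^\pi=(I-E^\pi)\nu$, so
\begin{equation}\label{eq:comp}
\phi^\pi=\nu+ZM^\pi\nu.
\end{equation}
Let $\mu=e^{\sigma/4}$. For some $D=(\kappa/\gamma)^{O(1)}$ and all $\pi\in\cS$,
\[
\sum_i\mu^i\|Z_i\|,\ \sum_i\mu^i\|M_i^\pi\|,\ \|\zeta_t^\pi\|\le D,\qquad
\|\nu_t\|\le D(1+S\mu^{-t}),\qquad\|\phi^\pi_t-\zeta_t^\pi\|\le DS\mu^{-t}.
\]

\subsection{Estimation and gradient descent}

Let $h$ be the least positive integer with $\mu^h\ge SV'T$, where $V'=8D^2(nh)^{3/2}T^{1/3}$. Below, $\tilde O$ hides $\poly(n,\kappa/\gamma,\log T)$. In particular $h=\tilde O(1)$.

Apply the input $V'e_j$ at time $jh$, for $j=1,\dots,n$. Set $\hat Z_ie_j=\zeta_{jh+i}/V'$ for $0<i<h$. Set $\hat Z_0=Z_0$, which is known, and $\hat Z_i=0$ for $i\ge h$. Each estimated column has error at most $3D/V'$, so $|\hat Z-Z|\le4Dnh/V'$.

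Let $\mathcal K$ be the set of polynomials $M$ of degree below $h$ with $\sum_i\|M_i\|_F^2\le nD^2$. It contains every $[M^\pi]_h$. Its members satisfy $|M|\le D\sqrt{nh}$, and hence $|\hat Z-Z|\,|M|\le T^{-1/3}/2$.

From time $t_0=(n+3)h$ on, use the input
\[
r'_t=(M^t\hat\nu)_t,\qquad\hat\nu=\zeta-\hat Zr',
\]
where $M^t=0$ for $t\le t_0$. Since $\hat Z_0=Z_0$, the value $\hat\nu_t$ does not depend on $r'_t$ and is available in time. Update $M^t$ by projected gradient descent on $\mathcal K$, with step size $1/(G\sqrt T)$ and convex losses
\[
\ell_t(M)=c_t\big((\hat\nu+\hat ZM\hat\nu)_t\big).
\]
For $t\ge(n+1)h$, the difference $\hat\nu_t-\nu_t$ is $((Z-\hat Z)r')_t$ plus a tail of the impulses. The tail has norm at most $D/T$. By induction on $t$,
\[
\|\hat\nu_t\|\le6D,\qquad\|\hat\nu_t-\nu_t\|\le4DT^{-1/3}.
\]
For $t\ge t_0$, all arguments of $c_t$ are therefore $\tilde O(1)$, and all gradients are $\tilde O(G)$. The regret from time $t_0$ on has three parts.
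\begin{enumerate}
\item The iterates move by $\tilde O(T^{-1/2})$ per round, and $\hat Z$ has degree below $h$. So $|c_t(\zeta_t)-\ell_t(M^t)|=\tilde O(GT^{-1/2})$.
\item Projected gradient descent with step size $s$, diameter $D_0$ and gradients at most $G_0$ has regret at most $D_0^2/(2s)+sG_0^2T/2$~\cite{Zin}. Here this is $\tilde O(G\sqrt T)$.
\item In the argument of $\ell_t([M^\pi]_h)$, replacing $\hat\nu$ and $\hat Z$ by $\nu$ and $[Z]_h$ causes a change of $\tilde O(T^{-1/3})$. Removing the two truncations causes a change of at most $4D^3S\mu^{-h}\le4D^3/T$. By~\eqref{eq:comp} the result is $\phi_t^\pi$, which is within $D/T$ of $\zeta_t^\pi$. So $|\ell_t([M^\pi]_h)-c_t(\zeta_t^\pi)|=\tilde O(GT^{-1/3})$.
\end{enumerate}
These parts sum to $\tilde O(GT^{2/3})$. There are $\tilde O(1)$ earlier rounds, including those of PEC. In each of them $\|\zeta_t\|\lesssim D(S+V')$, so together they add $\tilde O\big(G(S^2+T^{2/3})\big)$. The inequality $S^2x\le S^4+x^2$ separates the powers of $\log T$ from $S$, which completes the proof. \qed

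\section{Lower Bound for Complex Spectra}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Let $h=12(L+1)$, and for $1\le k\le L$ put
\[
\eps_k=4^{-k},\qquad\tau_k=h/\eps_k,\qquad\lambda_k=e^{\eps_k+\mathrm i\omega_k}.
\]
Each $\omega_k$ will be an odd multiple of $\pi/(2\tau_k)$. Let $\mu=e^{-\eps_L}$, and let $J$ be the cyclic shift on $\mathbb R^{\tau_L}$. The state consists of modes $x^k\in\mathbb C\cong\mathbb R^2$ and a register $\chi\in\mathbb R^{\tau_L}$:
\[
x^k_{t+1}=\lambda_kx_t^k+u_t,\qquad\chi_{t+1}=\mu J\chi_t+e_1u_t,\qquad
y_t^k=x_t^k-\sum_{j=1}^{\tau_k}(\lambda_k/\mu)^{j-1}\chi_{t,j}.
\]
Write the last equation as $y=x-\Gamma\chi$. The matrix $A$ is normal with $\|A\|\le2$, and $\|B\|,\|C\|\le e^{O(L)}$.

\paragraph{A stable controller exists.}
Let $(A_u,B_u)$ describe the modes, and take $r=1$ in~\eqref{eq:mirror}. Then $\|W\|\le e^{O(L)}$. Let $z_1,\dots,z_{2L}$ be the reciprocals of the $\lambda_k$ and their conjugates. In diagonal coordinates, $\psi^*W\psi=\sum_{i\ge1}|\sum_j\bar\psi_jz_j^i|^2$. The function
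\[
\phi_k(z)=z\prod_{j\ne k}\frac{z-z_j}{1-\bar z_jz}
\]
has unit $H^2$ norm, so Cauchy--Schwarz gives $|\psi_k\phi_k(z_k)|^2\le\psi^*W\psi$.

For two points with moduli $e^{-\eps}$ and $e^{-\eps'}$, where $\eps'\le\eps/4$, the corresponding factor has modulus at least $\sinh\frac{\eps-\eps'}2/\sinh\frac{\eps+\eps'}2\ge\frac12$. For a conjugate pair it is at least $1/(2\tau_L)$, by the choice of angles. Hence $\|W^{-1}\|\le e^{O(L)}$.

Take the LDC $s_{t+1}=\mu Js_t+e_1u_t$, $\ u_t=F_u(y_t+\Gamma s_t)$. In the coordinates $(\chi-s,x,s)$, its closed loop is block triangular with diagonal blocks $\mu J$, $WA_u^{-\top}W^{-1}$ and $\mu J$. Thus $\|\cA_\pi^i\|\le e^{O(L)}(i+1)^2\mu^i$, and $\pi$ is $(e^{O(L)},\gamma)$-stable.

\paragraph{Choosing the angles.}
The only disturbance is $w_0=\pm B$. It replaces $u_0$ by $\tilde u_0=u_0\pm1$. Put $\tilde u_t=u_t$ for $t\ge1$, and $a_t=\mathbb E|\tilde u_t|$. Choose the sign so that $a_0\ge1$. We may assume that all expectations are finite.

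We have $y_t^k=0$ for $t\le\tau_k$. So the law of $(\tilde u_t)_{t<\tau_k}$ does not depend on $\omega_k,\dots,\omega_L$. Choose the angles in order, with $\omega_k$ maximizing
\[
b_k=\mathbb E\Big|\sum_{t<\tau_k}\tilde u_t\lambda_k^{-t}\Big|.
\]
Fourier inversion over the $2\tau_k$ admissible angles gives
\begin{equation}\label{eq:bk}
b_k\ge\max_{t<\tau_k}a_te^{-\eps_kt}\ge1.
\end{equation}

\paragraph{The cascade.}
Let $T_0$ be a large constant multiple of $L^24^L$. Suppose that $\mathbb E\|\zeta_t\|<e^{L^2}$ for all $t\le T_0$. Since $x=y+\Gamma\chi$, we get $\mathbb E|x^k_{T_0}|\le e^{L^2+O(L)}$. Hence $\mathbb E|\sum_{t<T_0}\tilde u_t\lambda_k^{-t}|\le1/2$, and
\[
\sum_{\tau_k\le t<T_0}a_te^{-\eps_kt}\ge b_k/2.
\]
Now $\sum_{t\ge1}e^{-\eps_kt/2}\le2/\eps_k$ and $e^{h/8}\ge4/\eps_k$. So some $t\in[\tau_k,T_0)$ has
\[
a_t\ge\tfrac14\eps_kb_ke^{\eps_kt/2}\ge b_ke^{3\eps_kt/8}.
\]
Let $j>k$ be the least index with $t<\tau_j$. If there is none, let $j=L+1$, and define $b_{L+1}=\max_{s<T_0}a_s$. By~\eqref{eq:bk} and $t\ge\tau_{j-1}$,
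\[
b_j\ge a_te^{-\eps_kt/4}\ge b_ke^{\eps_kt/8}\ge b_ke^{(j-k)h/8}.
\]
Chaining these inequalities from $k=1$ gives $b_{L+1}\ge e^{Lh/8}>e^{L^2}+1$, a contradiction.

For the regret, take $c_t(\zeta)=\|\zeta\|$ for $t\le T_0$ and $c_t=0$ afterwards. The controller above pays $e^{O(L)}$ in total. \qed

\end{document}
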